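# If there is underfitting, a Cold Posterior Effect must follow

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) proved that the cold posterior effect (CPE) occurs only if the Bayesian posterior underfits. We prove a converse and an exact equivalence. Let $c_m$ be the expected strength of the CPE at sample size $m$. Let $u_n$ be the amount by which the expected training loss at sample size $n$ exceeds the best population loss in the model class. Whenever the minimal training loss is consistent,

$$u_n=\sum_{m\ge n}\frac{c_m}{m}.$$

The inequality that gives the converse needs no consistency, smoothness or bound on the dimension. It has a version for every cold temperature and, for bounded losses, a high-probability version for the observed training set. Up to scale, no other bounded weighting of the $c_m$ gives either implication. For a single training set, we prove the sharp quantitative form of the original theorem and show that it has no converse there.

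## 1 Introduction

A Bayesian neural network often predicts better when its posterior is sharpened by a temperature $T<1$. Wenzel et al. (2020) named this the cold posterior effect (CPE).

Most explanations single out one ingredient of the model. Fortuin et al. (2022) examine the prior. Aitchison (2021) and Kapoor et al. (2022) argue that the softmax likelihood overstates the label noise of curated data. Izmailov et al. (2021) point to data augmentation, and Odgers et al. (2026) and Cheng et al. (2026) to approximate inference.

A second group of results is asymptotic. Watanabe (2009) expands the training and test losses of tempered posteriors to order $1/n$ in regular misspecified models. McLatchie et al. (2024) show that the temperature eventually stops affecting predictions when the posterior concentrates.

The closest work is Zhang et al. (2023), with its journal version (Zhang et al., 2024). For general models and finite samples, they show that under the CPE some other posterior has both a lower training loss and a lower test loss. Their theorem does not say how large these improvements are, or whether underfitting ever forces a CPE. This work answers both questions. We know of no earlier converse for general models.

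**Contributions.** **(i)** In Section 3 we give the sharp quantitative form of their theorem, by determining which pairs of training and test curves can occur at one sample size. **(ii)** In Section 4 we prove the main result: underfitting implies the CPE, and the amount of underfitting equals the CPE accumulated over the present and all later sample sizes. **(iii)** In Section 5 we deduce that, on separable data, a softmax network shows the CPE at infinitely many sample sizes under every prior of full support.

## 2 Background

### 2.1 Notation

The samples $z_i=(y_i,x_i)$, $i\ge1$, are drawn independently from a distribution $\nu$. We write $D_m=(z_1,\dots,z_m)$, and $D=D_n$ for the training set at hand. A model $\theta\in\Theta$ has the jointly measurable log-loss $\ell_i(\theta)=-\ln p(y_i|x_i,\theta)$, which may be $+\infty$. Its population loss is $L(\theta)=\mathbb E[\ell_1(\theta)]$, and its empirical loss is $\hat L(D_m,\theta)=\frac1m\sum_{i\le m}\ell_i(\theta)$. Given a proper prior $\pi$, put

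$$L^*=\operatorname*{ess\,inf}_{\theta\sim\pi}L(\theta),\qquad \hat L_{\min}(D_m)=\operatorname*{ess\,inf}_{\theta\sim\pi}\hat L(D_m,\theta),\qquad K_\alpha=-\ln\pi(L\le L^*+\alpha).$$

**Assumption 1** (made throughout). The likelihood $p(y|x,\theta)$ is bounded above, and $L^*<\infty$.

**Assumption 2** (made only where stated). $\mathbb E[\hat L_{\min}(D_m)]\to L^*$ as $m\to\infty$.

The likelihood is bounded in classification and in Gaussian regression with fixed noise. Assumption 2 follows from the uniform law of large numbers when $\Theta$ is compact and the loss is continuous in $\theta$ with an integrable envelope. Since $\mathbb E[\hat L_{\min}(D_m)]\le L^*$, it also holds in any classification problem with $L^*=0$.

### 2.2 Tempered Bayesian learning

For $\lambda=1/T>0$, the tempered posterior is $p_m^\lambda(d\theta)\propto e^{-\lambda m\hat L(D_m,\theta)}\pi(d\theta)$, and $p^\lambda=p_n^\lambda$. The test loss of a distribution $\rho$ is its Bayes loss, and its training loss is its empirical Gibbs loss:

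$$B(\rho)=\mathbb E_\nu\big[-\ln\mathbb E_\rho[p(y|x,\theta)]\big],\qquad \hat G(\rho,D_m)=\mathbb E_\rho[\hat L(D_m,\theta)].$$

Our $\hat G$ is always a loss per sample.

**Definition 1** (Zhang et al., 2023). The *strength* of the CPE on $D_m$ is $C(D_m)=-\nabla_\lambda B(p_m^\lambda)|_{\lambda=1}$. The CPE is present when $C(D_m)>0$.

Averaging over the training set gives

$$g_m(\lambda)=\mathbb E[\hat G(p_m^\lambda,D_m)],\qquad b_m(\lambda)=\mathbb E[B(p_m^\lambda)],\qquad c_m=\mathbb E[C(D_m)].$$

All three are finite under Assumption 1 (Appendix A).

## 3 On one training set, the CPE forces a precise amount of underfitting

Zhang et al. (2023) say that $p^1$ underfits if some $\rho$ has both a smaller $\hat G$ and a smaller $B$. We call this *Pareto underfitting*. Their theorem states that $C(D)>0$ implies it. We measure the improvement with

$$\mathrm{KL}(p^\lambda\|p^1)=n\int_1^\lambda\big(\hat G(p^t,D)-\hat G(p^\lambda,D)\big)\,dt,\tag{1}$$

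which depends only on training losses. The proofs for this section are in Appendix A.

**Theorem 2.** *Let $B(p^1)<\infty$, which holds for almost every $D$. Then*

$$\lambda\mapsto\nabla_\lambda B(p^\lambda)+n\hat G(p^\lambda,D)$$

*is nonincreasing and at least $n\hat L_{\min}(D)$. If $C=C(D)>0$, the following also hold.*

*(a) We have $\hat G(p^1,D)-\hat L_{\min}(D)\ge C/n$. For each $s\in(0,C)$, there is a unique $\lambda>1$ with $\hat G(p^\lambda,D)=\hat G(p^1,D)-s/n$, and it satisfies*

$$B(p^1)-B(p^\lambda)\ \ge\ \mathrm{KL}(p^\lambda\|p^1)+(\lambda-1)(C-s).$$

*(b) If $\lambda>1$ and $\nabla_\lambda B(p^\lambda)\ge0$, for instance at an optimal temperature, then*

$$\hat G(p^1,D)-\hat G(p^\lambda,D)\ge C/n\qquad\text{and}\qquad B(p^1)-B(p^\lambda)\le\mathrm{KL}(p^\lambda\|p^1).$$

The first inequality in (a) is implicit in the proof of Proposition 3 of Zhang et al. (2023). The KL bounds apply to the temperature an inequality known from the analysis of the EM algorithm (Kunstner et al., 2021).

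The next result shows that, in classification, nothing else links the two curves. For a finite class of classifiers, $n\hat G(p^\lambda,D)$ always has the form

$$U(\lambda)=\frac{\sum_jq_jh_je^{-\lambda h_j}}{\sum_jq_je^{-\lambda h_j}},\qquad q_j>0,\quad 0\le h_j<\infty,\tag{2}$$

with finitely many terms.

**Theorem 3.** *Fix $n\ge1$, $\varepsilon>0$ and a compact interval $I\subset(0,\infty)$. Let $U$ be any function of the form (2), and let $V:I\to[0,\infty)$ be any continuous nonincreasing function. There is a binary classification problem with finite $\Theta$ such that, with probability at least $1-\varepsilon$ over $D$,*

$$|n\hat G(p^\lambda,D)-U(\lambda)|\le\varepsilon,\qquad |\nabla_\lambda B(p^\lambda)-(V(\lambda)-U(\lambda))|\le\varepsilon\qquad\text{for all }\lambda\in I.$$

*Its prior gives positive mass to a classifier with zero loss.*

Take $V\equiv U(\lambda_0)$ for some $\lambda_0>1$. By (1), the displayed bounds in Theorem 2(a) and (b) are then attained up to an arbitrarily small error, the latter at $\lambda_0$. So they are sharp for every nonconstant training curve (2).

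Now take $U\equiv n$ and $V\equiv n+1$. The training loss is about $1$ although a perfect classifier is available, and yet cooling raises the test loss throughout $I$.

**Insight 1.** *At a single sample size, even severe underfitting does not imply the CPE. A converse has to involve more than one sample size.*

## 4 Underfitting implies the presence of the CPE

We compare the training loss with the best loss that the model class attains on the population.

**Definition 4.** The *underfitting gap* at sample size $n$ is $u_n=g_n(1)-L^*$. The Bayesian posterior *underfits on average* if $u_n>0$.

This asks no more than Pareto underfitting, in expectation, against a competitor chosen before seeing the data. Indeed, a fixed $\rho\ll\pi$ has expected training loss $\mathbb E_\rho[L]$, and the infimum of this quantity over $\rho$ is $L^*$. Hence $u_n>0$ exactly when some such $\rho$ has a lower expected training loss than the Bayesian posterior. No condition on the test loss is needed.

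We first characterize the expected CPE through training losses alone. The proofs for this section are in Appendix B.

**Theorem 5.** *For all $n\ge1$ and $\lambda>0$,*

$$c_n=n\big(g_n(1)-g_{n+1}(1)\big),\tag{3}$$

$$b_n(1)-b_n(\lambda)\ \ge\ n\int_1^\lambda\Big[g_n(t)-g_{n+1}\Big(\frac{nt+1}{n+1}\Big)\Big]dt.\tag{4}$$

Thus the CPE is present on average if and only if one more sample lowers the expected training loss.

Cooling $D$ to $\lambda$ gives the data a total extra weight of $(\lambda-1)n$. Keep this extra weight fixed as more data arrive, by using at sample size $m\ge n$ the value

$$\lambda_m=1+(\lambda-1)\frac nm .$$

For $N>n$, define the *accumulated gain* of this schedule and the *accumulated strength* of the CPE by

$$\Gamma_N(\lambda)=\frac1n\sum_{m=n}^{N-1}\mathbb E\big[B(p_m^1)-B(p_m^{\lambda_m})\,\big|\,D\big],\qquad S_N=\sum_{m=n}^{N-1}\frac{\mathbb E[C(D_m)\,|\,D]}{m}.$$

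Here $S_N$ is the slope of $\Gamma_N$ at $\lambda=1$, so it is Definition 1 applied to the whole schedule.

**Theorem 6 (main result).** *For all $n\ge1$ and $\lambda>1$,*

$$\liminf_{N\to\infty}\sum_{m=n}^{N-1}\frac{c_m}{m}\ \ge\ u_n,\qquad \liminf_{N\to\infty}\mathbb E[\Gamma_N(\lambda)]\ \ge\ \int_1^\lambda\big(g_n(t)-L^*\big)\,dt.\tag{5}$$

*Under Assumption 2, the series converges and*

$$\sum_{m=n}^\infty\frac{c_m}{m}=u_n.\tag{6}$$

The second bound in (5) is an equality when $\nu$ is a point mass. The theorem also has a form for the training set actually observed.

**Theorem 7.** *Suppose that the log-loss takes values in an interval of length $M$. Fix $n\ge1$, $\lambda>1$ and $\delta\in(0,1)$, and put $\varepsilon=M\sqrt{\ln(4/\delta)/n}$. With probability at least $1-\delta$ over $D$,*

$$\liminf_N S_N\ge\hat G(p^1,D)-L^*-\varepsilon,\qquad \liminf_N\Gamma_N(\lambda)\ge\int_1^\lambda\big(\hat G(p^t,D)-L^*-\varepsilon\big)\,dt.$$

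*Under Assumption 2, on the same event, both limits exist and*

$$\lim_N S_N\le\hat G(p^1,D)-L^*+\varepsilon,\qquad \lim_N\Gamma_N(\lambda)\le\int_1^\lambda\big(\hat G(p^t,D)-L^*+\varepsilon\big)\,dt+\frac{M^2(\lambda-1)^2}{2}.$$

*For unbounded losses, suppose instead that $\mathrm{Var}(\mathbb E_{p_m^t}[\ell_1])\le\omega^2$ for all $m>n$ and $t\in[1,\lambda]$. Then the statements about $S_N$ and the lower bound on $\Gamma_N$ hold with $\varepsilon=2\omega/\sqrt{n\delta}$.*

For bounded losses, $\varepsilon$ involves neither the prior nor the size of the model class. Its order $n^{-1/2}$ is necessary: with a single model, $S_N=0$, while $\hat G-L^*=\hat L-L$.

These results have finite-horizon counterparts, including one at a constant temperature.

**Corollary 8.**

*(a) If $u=u_n>0$ and $N=\lceil4K_{u/4}/u\rceil$, then $N\ge3n$ and some $m\in[n,N)$ has $c_m\ge u/(2+2\ln(N/n))$.*

*(b) If $c_m\ge c>0$ for all $n\le m<2n$, then $\mathbb E[\hat G(p^1,D)-\hat L_{\min}(D)]\ge c\ln2$.*

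*(c) For all $\lambda>1$ and $N\ge1$,*

$$\sum_{m=1}^N\big(b_m(1)-b_m(\lambda)\big)\ \ge\ (\lambda-1)\sum_{m=1}^N\big(g_m(\lambda)-g_{N+1}(1)\big).$$

Part (a) locates a CPE in the original sense of Definition 1. Part (b) strengthens the original direction: a CPE that lasts until the sample size doubles forces a margin of order $c$, whereas a single sample size forces only $c/n$.

Finally, the weights in (6) cannot be changed. Call a problem *Gaussian* if $y\sim\mathcal N(\mu,I_d)$, the likelihood is $\mathcal N(\theta,I_d)$, and the prior is a centered Gaussian with positive diagonal covariance.

**Proposition 9.** *Fix $n$ and a nonzero bounded sequence $(a_m)_{m\ge1}$. Suppose that one of the implications*

$$u_n>0\ \Rightarrow\ \sum_ma_mc_m>0,\qquad\qquad\sum_ma_mc_m>0\ \Rightarrow\ u_n>0$$

*holds for all Gaussian problems. Then there is $\kappa>0$ such that $a_m=0$ for $m<n$ and $a_m=\kappa/m$ for $m\ge n$.*

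**Insight 2.** *A posterior that underfits on average must show the CPE at the present sample size or a later one. Under Assumption 2, it underfits on average if and only if the expected accumulated CPE is positive, and the two amounts coincide.*

## 5 Data curation, narrow priors and the CPE

A necessary condition for the CPE cannot show that a given modeling choice produces it. Theorem 6 can, and we apply it to two standard explanations. Consider a softmax network with at least two classes, weights $\theta\in\mathbb R^d$ and a linear last layer. Assume that the inputs lie in a compact set and that the logits are continuous in $(\theta,x)$. The proof of the next result is in Appendix C.

**Corollary 10.**

*(a) Suppose that some weight vector gives the true label the strictly largest logit $\nu$-almost surely. Then, for every prior of full support, $c_m>0$ for infinitely many $m$. Moreover, $\liminf_N\mathbb E[\Gamma_N(\lambda)]>0$ for every $n$ and every $\lambda>1$.*

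*(b) Suppose that $\theta=0$ does not minimize $L$, and let $\pi=\mathcal N(0,\sigma^2I)$. For each $n$ and all sufficiently small $\sigma$, we have $u_n>0$, and hence $c_m>0$ for some $m\ge n$.*

**The curation argument.** Part (a) proves a form of the explanation of Aitchison (2021) and Kapoor et al. (2022) under exact inference. With noise-free separable labels, a better prior of full support may weaken the CPE or move it to other sample sizes, but cannot remove it from all of them.

**The prior argument.** Part (b) is a theoretical counterpart of the narrow-prior experiments of Zhang et al. (2023).

**Related work on temperature and sample size.** For regular $d$-dimensional models, Watanabe (2009) obtains, up to $o(1/n)$ and for a problem-dependent constant $\gamma$,

$$b_n(\lambda)\approx L^*+\frac{d/2-\gamma}{n\lambda}+\frac\gamma n,\qquad g_n(1)\approx L^*+\frac{d/2-\gamma}{n}.$$

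One coefficient therefore governs both the gain from cooling and $u_n$. This is the nearest precursor of (6) that we know. LaMont and Wiggins (2019) develop the analogy between sample size and inverse temperature.

Our proofs use the prequential decomposition of the marginal likelihood (Dawid, 1984) and thermodynamic integration (Gelman and Meng, 1998). Maurer et al. (2025) use the latter to derive generalization bounds from training losses. The step we add is to compare the sample weights $(\lambda,\dots,\lambda,1)$ with their average, which makes the losses of *cold* predictions telescope.

## 6 Conclusions

The implication from the CPE to underfitting is one half of an equivalence. On one training set, the implication has a sharp quantitative form and cannot be reversed. Across sample sizes it can be reversed, and under Assumption 2 the underfitting gap equals the accumulated CPE. When the training loss stays above $L^*$ under cooling, an explicit cold schedule beats Bayesian prediction in expected cumulative loss.

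Our results concern exact posteriors with a tempered likelihood. They do not cover approximate inference, or data augmentation in which training and testing use different losses.

## References

- L. Aitchison. A statistical theory of cold posteriors in deep neural networks. ICLR, 2021.
- J. R. Cheng, J. Odgers, V. Fortuin. Prior choice and the cold posterior effect in practical Bayesian neural networks. arXiv:2611.38844, 2026.
- A. P. Dawid. Statistical theory: the prequential approach. *JRSS A*, 1984.
- V. Fortuin et al. Bayesian neural network priors revisited. ICLR, 2022.
- A. Gelman, X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.
- P. Izmailov, S. Vikram, M. D. Hoffman, A. G. Wilson. What are Bayesian neural network posteriors really like? ICML, 2021.
- S. Kapoor, W. J. Maddox, P. Izmailov, A. G. Wilson. On uncertainty, tempering, and data augmentation in Bayesian classification. NeurIPS, 2022.
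- F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. AISTATS, 2021.
- C. H. LaMont, P. A. Wiggins. Correspondence between thermodynamics and inference. *Physical Review E*, 2019.
- A. Maurer, E. Mirzaei, M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.
- Y. McLatchie, E. Fong, D. T. Frazier, J. Knoblauch. Predictive performance of power posteriors. arXiv:2408.08806, 2024.
- J. Odgers, B. Riegler, S. Swaroop, V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.
- S. Watanabe. Equations of states in statistical learning for a nonparametrizable and regular case. arXiv:0906.0211, 2009.
- F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? ICML, 2020.
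- Y. Zhang, Y.-S. Wu, L. A. Ortega, A. R. Masegosa. If there is no underfitting, there is no cold posterior effect. arXiv:2310.01189, 2023.
- Y. Zhang, Y.-S. Wu, L. A. Ortega, A. R. Masegosa. The cold posterior effect indicates underfitting, and cold posteriors represent a fully Bayesian method to mitigate it. *TMLR*, 2024.

## Appendix A. Proofs for Section 3

We first collect facts about posteriors with one weight per sample, and then prove Theorems 2 and 3. Adding a constant to the loss leaves every posterior unchanged and shifts $B$, $\hat G$, $L^*$ and $\hat L_{\min}$ equally. By Assumption 1 we may therefore take $\ell_i\ge0$.

### A.1 Weighted posteriors

For $w\in(0,\infty)^m$, write $w\cdot\ell=\sum_iw_i\ell_i$ and

$$\Phi(w)=-\ln\mathbb E_\pi[e^{-w\cdot\ell}],\qquad p_w(d\theta)=e^{\Phi(w)-w\cdot\ell(\theta)}\pi(d\theta).$$

For $\alpha>0$, let $\pi_\alpha$ be the prior conditioned on $\{L\le L^*+\alpha\}$.

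**Lemma 11.** *Almost surely, $\Phi$ is finite, smooth and concave, with $\partial_i\Phi(w)=\mathbb E_{p_w}[\ell_i]$. For all $v,w\in(0,\infty)^m$,*

$$0\le\mathbb E_{p_w}[w\cdot\ell]\le\Phi(w)\le K_\alpha+\mathbb E_{\pi_\alpha}[w\cdot\ell],\tag{7}$$

$$\mathrm{KL}(p_v\|p_w)=\Phi(v)-\Phi(w)+\mathbb E_{p_v}[(w-v)\cdot\ell].\tag{8}$$

*All these terms are integrable over the data.*

*Proof.* Restrict the integral defining $\Phi$ to $\{L\le L^*+\alpha\}$ and apply Jensen's inequality. This gives the last bound in (7), whose right side has expectation at most $K_\alpha+(L^*+\alpha)\sum_iw_i$. If $\Phi$ is finite at one $w$, it is finite at every $w$.

Each function $\ell^je^{-t\ell}$ is bounded on $\ell\ge0$, locally uniformly in $t>0$, so we may differentiate under the integral. The gradient is as stated, and the Hessian is minus the covariance matrix of $(\ell_i)$ under $p_w$.

The middle bound in (7) is $\mathrm{KL}(p_w\|\pi)\ge0$. Integrating $\ln(dp_v/dp_w)$ against $p_v$ gives (8). Integrability follows from (7). ∎

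Write $\Phi_m(t)=\Phi(t\mathbf 1_m)$ and $G_m(t)=\hat G(p_m^t,D_m)$. Then $\Phi_m'=mG_m$, so $G_m$ is nonincreasing, and (1) follows from (8). The proof of (7), with the set $\{\hat L\le\hat L_{\min}+\alpha\}$ in place of $\{L\le L^*+\alpha\}$, shows that $G_m(t)\to\hat L_{\min}(D_m)$ as $t\to\infty$.

### A.2 Proof of Theorem 2

Let $f(\lambda)=\Phi(\lambda\mathbf 1_n,1)$ and $W(\lambda)=\mathbb E[f(\lambda)|D]$, where the expectation is over $z_{n+1}$. Then $B(p^\lambda)=W(\lambda)-\Phi_n(\lambda)$, and $W(1)<\infty$.

By (7), $0\le\lambda f'(\lambda)\le f(\lambda)$. So $f$ is nondecreasing and $f(\lambda)/\lambda$ is nonincreasing, which gives $0\le f'(\lambda)\le\max(1,1/\lambda)f(1)$. Dominated convergence yields

$$\nabla_\lambda B(p^\lambda)+nG_n(\lambda)=W'(\lambda)=\mathbb E\Big[\mathbb E_{p_{(\lambda\mathbf 1_n,1)}}[n\hat L(D,\theta)]\,\Big|\,D\Big].\tag{9}$$

This is the gradient formula of Zhang et al. (2023, Proposition 6). Its right side is at least $n\hat L_{\min}(D)$, and it is nonincreasing because $W$ is concave.

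Concavity also gives $W(\lambda)\le W(\mu)+(\lambda-\mu)W'(\mu)$ for all $\lambda,\mu>0$. Subtract $\Phi_n(\lambda)$ and use (8) to get

$$B(p^\lambda)\le B(p^\mu)+(\lambda-\mu)\nabla_\mu B(p^\mu)+\mathrm{KL}(p^\mu\|p^\lambda).\tag{10}$$

(a) By (9), $C=nG_n(1)-W'(1)\le n(G_n(1)-\hat L_{\min}(D))$. As $C>0$, the empirical loss is not constant under the posterior. Hence $G_n$ decreases strictly and continuously to $\hat L_{\min}(D)$, which gives the unique $\lambda$. By (8),

$$\mathrm{KL}(p^1\|p^\lambda)+\mathrm{KL}(p^\lambda\|p^1)=(\lambda-1)s.$$

Substituting this into (10) with $\mu=1$ proves the claim.

(b) We have $nG_n(1)-C=W'(1)\ge W'(\lambda)\ge nG_n(\lambda)$, which is the first bound. For the second, apply (10) with $(1,\lambda)$ in place of $(\lambda,\mu)$ and drop the nonpositive gradient term. ∎

### A.3 Proof of Theorem 3

*Step 1: approximating $V$.* Extend $V$ continuously to $\mathbb R$ by constants. For $h>\max V$, define

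$$v_t(\lambda)=\frac{h}{1+e^{h(\lambda-t)}},\qquad t\in[-\infty,\infty].$$

Let $Z\in[-\infty,\infty]$ satisfy $\mathbb P(Z>t)=V(t)/h$ for real $t$, and let $\zeta$ be an independent standard logistic variable. Then

$$\mathbb E[v_Z(\lambda)]=h\,\mathbb P(Z>\lambda+\zeta/h)=\mathbb E[V(\lambda+\zeta/h)].$$

Since $V$ is bounded and uniformly continuous, this tends to $V$ uniformly as $h\to\infty$. Fix $h$ so that the error is at most $\varepsilon/8$.

The map $t\mapsto v_t$ is continuous from $[-\infty,\infty]$ to $C(I)$. Approximate the law of $Z$ by a law on finitely many real points with rational masses. This gives real numbers $t_0,\dots,t_{J-1}$, possibly repeated, such that $|\frac1J\sum_rv_{t_r}-V|\le\varepsilon/4$ on $I$.

*Step 2: the problem.* Let $x$ be uniform on $\mathcal X=\{1,\dots,Q\}$, where $Q>n+1$ is a multiple of $J$, and let $y=1$ always. For $A\subseteq\mathcal X$ and $a\ge0$, the classifier $\theta_{A,a}$ has $p(1|x)=e^{-a/n}$ for $x\in A$ and $p(1|x)=0$ otherwise. Put $r(A)=\sum_{x\in A}x\bmod J$. For a small $\kappa>0$, the prior has the following unnormalized weights:

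- for $|A|=n$, weight $q_j$ on $\theta_{A,h_j}$;
- for $|A|=n+1$, weight $\kappa$ on $\theta_{A,0}$ and weight $\kappa\exp(ht_{r(A)}+h/n)$ on $\theta_{A,h}$;
- weight $\kappa^2$ on the perfect classifier $\theta_{\mathcal X,0}$.

*Step 3: the two curves.* With probability at least $1-n^2/Q$, the training inputs are distinct and form a set $A_0$. The total training loss $n\hat L$ of $\theta_{A,a}$ is then $a$ if $A\supseteq A_0$, and is infinite otherwise. Hence $nG_n\to U$ uniformly on $I$ as $\kappa\to0$.

For a test input $x\notin A_0$, only three classifiers have positive likelihood on both $D$ and $x$. With $r=r(A_0\cup\{x\})$, the inner expectation in (9) equals

$$\frac{h\,e^{h(t_r-\lambda)}}{1+\kappa+e^{h(t_r-\lambda)}},$$

which tends to $v_{t_r}(\lambda)$ uniformly. For $x\in A_0$, that expectation lies in $[0,H]$, where $H=\max(h,\max_jh_j)$.

When $x$ is uniform on $\mathcal X$, the residue of $r(A_0)+x$ modulo $J$ is uniform. Therefore $W'$ is within $nH/Q+o_\kappa(1)$ of $\frac1J\sum_rv_{t_r}$, uniformly over $I$ and over the finitely many sets $A_0$. Choose $Q$ large and then $\kappa$ small, and apply (9). ∎

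## Appendix B. Proofs for Section 4

We derive an exact identity for one additional sample, sum it along the schedule, and then control each term. We continue to take $\ell_i\ge0$.

### B.1 One additional sample, and the proof of Theorem 5

Define

$$\xi_j(t)=\mathbb E_{p_j^t}[\ell_j]-G_j(t).$$

Let $\mathcal E_j$ be the $\sigma$-field of events about $(z_i)_{i\ge1}$ that are invariant under permutations of the first $j$ samples. These $\sigma$-fields decrease with $j$, and conditioning on $\mathcal E_j$ averages over those permutations. Since $p_j^t$ is symmetric in $z_1,\dots,z_j$, for $j\ge2$ we have

$$\xi_j(t)\text{ is }\mathcal E_{j-1}\text{-measurable},\qquad\mathbb E[\xi_j(t)\,|\,\mathcal E_j]=0.\tag{11}$$

Let $\beta_m(t)=\Phi(t\mathbf 1_m,1)-\Phi_m(t)$ be the predictive log-loss of $p_m^t$ on $z_{m+1}$, so that $\mathbb E[\beta_m(t)|D_m]=B(p_m^t)$.

**Lemma 12.** *Let $t>0$, $t'=(mt+1)/(m+1)$ and $R_m(t)=\mathrm{KL}(p_{m+1}^{t'}\|p_{(t\mathbf 1_m,1)})\ge0$. Then*

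$$\beta_m(1)-\beta_m(t)=m\int_1^tG_m-(m+1)\int_1^{t'}G_{m+1}+(t-1)\xi_{m+1}(t')+R_m(t),\tag{12}$$

$$\frac{C(D_m)}m=\mathbb E\Big[G_m(1)-G_{m+1}(1)+\frac{\xi_{m+1}(1)}m\,\Big|\,D_m\Big].\tag{13}$$

*Proof.* For $w=(t\mathbf 1_m,1)$ and $v=t'\mathbf 1_{m+1}$,

$$(w-v)\cdot\ell=(t-1)\big(\hat L(D_{m+1},\cdot)-\ell_{m+1}\big)=\frac{(t-1)m}{m+1}\big(\hat L(D_m,\cdot)-\ell_{m+1}\big).\tag{14}$$

So (8) reads $R_m(t)=\Phi_{m+1}(t')-\Phi(w)-(t-1)\xi_{m+1}(t')$. Equivalently,

$$\beta_m(t)=\Phi_{m+1}(t')-\Phi_m(t)-(t-1)\xi_{m+1}(t')-R_m(t).$$

Subtract this from $\beta_m(1)=\Phi_{m+1}(1)-\Phi_m(1)$ and use $\Phi_j'=jG_j$ to obtain (12).

For (13), apply (9) at sample size $m$ and $\lambda=1$, and note that $\sum_{i\le m}\mathbb E_{p_{m+1}^1}[\ell_i]=mG_{m+1}(1)-\xi_{m+1}(1)$. ∎

*Proof of Theorem 5.* By (11), the $\xi$ terms have mean zero. Taking expectations in (13) gives (3). For (4), take expectations in (12) with $m=n$ and $t=\lambda$, drop $R_n\ge0$, and change variables linearly in the second integral. ∎

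### B.2 Proof of Theorem 6

If $t=\lambda_m$, then $t'=\lambda_{m+1}$. The integrals in (12) therefore telescope along the schedule. Put

$$X_N(\lambda)=\sum_{m=n}^{N-1}\frac{\xi_{m+1}(\lambda_{m+1})}{m},\qquad t_N=1+(t-1)\frac nN.$$

Summing (12) and (13) over $n\le m<N$ and conditioning on $D$ gives

$$\Gamma_N(\lambda)=\int_1^\lambda\big(G_n(t)-\mathbb E[G_N(t_N)|D]\big)dt+(\lambda-1)\mathbb E[X_N(\lambda)|D]+\frac1n\sum_{m=n}^{N-1}\mathbb E[R_m(\lambda_m)|D],\tag{15}$$

$$S_N=G_n(1)-\mathbb E[G_N(1)|D]+\mathbb E[X_N(1)|D].\tag{16}$$

For $t\ge1$, the monotonicity of $G_N$ and (7) give

$$\hat L_{\min}(D_N)\le G_N(t_N)\le G_N(1)\le\frac{K_\alpha}N+\frac1N\sum_{i\le N}\mathbb E_{\pi_\alpha}[\ell_i].\tag{17}$$

In particular,

$$g_N(t_N)\le g_N(1)\le L^*+\alpha+K_\alpha/N.\tag{18}$$

Take expectations in (15) and (16). The $X_N$ terms vanish by (11), and the $R_m$ are nonnegative. Apply (18), let $N\to\infty$, and then let $\alpha\to0$. This proves (5).

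Under Assumption 2, (17) and (18) give $g_N(t_N)\to L^*$ uniformly in $t\ge1$. The expectation of (16) then gives (6).

If $\nu$ is a point mass, Assumption 2 holds and (14) vanishes on the posterior support. Every $R_m$ is then zero, which gives the equality claimed after the theorem. ∎

### B.3 Proof of Theorem 7

We treat the three kinds of terms in (15) and (16) separately. We use Hoeffding's lemma: a centered variable $Y$ in an interval of length $M$ satisfies $\mathbb E[e^{sY}]\le e^{s^2M^2/8}$.

*The terms at sample size $N$.* Condition (17) on $D$. The first $n$ summands on the right are almost surely finite and contribute $O(1/N)$. Each other summand has conditional mean at most $L^*+\alpha$. Letting $\alpha\to0$ along a sequence gives $\limsup_N\mathbb E[G_N(1)|D]\le L^*$ almost surely.

Since losses are nonnegative, $N\hat L_{\min}(D_N)\ge(N-n)\hat L_{\min}(z_{n+1},\dots,z_N)$, and the right side is independent of $D$. Under Assumption 2 it follows that $\mathbb E[G_N(t_N)|D]\to L^*$ almost surely, uniformly in $t\in[1,\lambda]$.

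*The fluctuation terms.* Let $X_N$ denote either $X_N(\lambda)$ or $X_N(1)$. By (11), its summands are orthogonal. Each $\xi_j(t)$ is the difference between $\mathbb E_{p_j^t}[\ell_j]$ and its conditional mean given $\mathcal E_j$. So $\mathbb E[\xi_j(t)^2]\le\omega^2$, where $\omega=M/2$ in the bounded case. As $\sum_{m\ge n}m^{-2}\le2/n$, the sequence $X_N$ converges in $L^2$ to some $X$ with $\mathbb E[X^2]\le2\omega^2/n$.

Again by (11), $X-X_N=\mathbb E[X|\mathcal E_N]$. The reverse martingale convergence theorem and Doob's $L^2$ inequality show that $X_N\to X$ almost surely and that $\sup_N|X_N|$ is integrable. Hence $\mathbb E[X_N|D]\to\eta:=\mathbb E[X|D]$ almost surely. For $\varepsilon=2\omega/\sqrt{n\delta}$, Chebyshev's inequality gives $\mathbb P(|\eta|>\varepsilon)\le\delta/2$.

In the bounded case, conditionally on $\mathcal E_j$, the variable $\xi_j$ is centered and lies in an interval of length $M$, and all later summands are fixed. Apply Hoeffding's lemma conditionally on $\mathcal E_{n+1},\dots,\mathcal E_N$, in this order. For every real $s$ we obtain

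$$\mathbb E[e^{sX_N}]\le\exp\Big(\frac{s^2M^2}8\sum_{m\ge n}m^{-2}\Big)\le\exp\Big(\frac{s^2M^2}{4n}\Big).$$

This bound passes to $X$ by Fatou's lemma and to $\eta$ by Jensen's inequality. For $\varepsilon=M\sqrt{\ln(4/\delta)/n}$, Chernoff's bound gives $\mathbb P(|\eta|>\varepsilon)\le2e^{-n\varepsilon^2/M^2}=\delta/2$.

In either case, with probability at least $1-\delta$, we have $|\eta|\le\varepsilon$ for both $X_N(\lambda)$ and $X_N(1)$.

*The KL terms.* These are nonnegative, which suffices for the lower bound. For the upper bound, let $\varphi$ be the function of $\theta$ in (14), with $t=\lambda_m$. Its range has length at most $2Mn(\lambda-1)/(m+1)$. By (8) and Hoeffding's lemma,

$$R_m(\lambda_m)=\ln\mathbb E_{p_v}\big[e^{-(\varphi-\mathbb E_{p_v}\varphi)}\big]\le\frac{M^2n^2(\lambda-1)^2}{2(m+1)^2}.$$

Since $\sum_{m\ge n}(m+1)^{-2}\le1/n$, the last term of (15) increases to a limit that is at most $M^2(\lambda-1)^2/2$.

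Substituting the three estimates into (15) and (16) proves the theorem. ∎

### B.4 Proof of Corollary 8

(a) Write $K=K_{u/4}$. The bound (18) holds for $g_m(1)$ at every sample size $m$. At $m=n$ it gives $u\le u/4+K/n$, so $N\ge3n$. At $m=N$ it gives $g_N(1)\le L^*+u/2$. By (3),

$$\sum_{m=n}^{N-1}\frac{c_m}m=g_n(1)-g_N(1)\ge\frac u2.$$

The claim follows because $\sum_{m=n}^{N-1}1/m\le1+\ln(N/n)$.

(b) By (3), $g_n(1)-g_{2n}(1)\ge c\sum_{m=n}^{2n-1}1/m\ge c\ln2$. Splitting $D_{2n}$ into two halves gives $g_{2n}(1)\ge\mathbb E[\hat L_{\min}(D_{2n})]\ge\mathbb E[\hat L_{\min}(D_n)]$.

(c) Put $\Delta=\lambda-1$ and $F_m(k)=\int_0^kg_m(1+s/m)\,ds$. Inequality (4) states that $b_m(1)-b_m(\lambda)\ge F_m(m\Delta)-F_{m+1}(m\Delta)$. The sum of the right sides over $1\le m\le N$ is

$$\sum_{m=1}^N\big[F_m(m\Delta)-F_m((m-1)\Delta)\big]-F_{N+1}(N\Delta).$$

Each $g_m$ is nonincreasing. So each bracket is at least $\Delta g_m(\lambda)$, and $F_{N+1}(N\Delta)\le N\Delta g_{N+1}(1)$. ∎

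### B.5 Proof of Proposition 9

First take $d=1$ and prior variance $1/\tau$. With sample mean $\bar y$, the posterior is $\mathcal N(m\bar y/(m+\tau),1/(m+\tau))$. Hence

$$2\big(G_m(1)-L^*\big)=\frac1m\sum_i(y_i-\bar y)^2+\frac{\tau^2\bar y^2}{(m+\tau)^2}+\frac1{m+\tau}-1.$$

The first term has mean $1-1/m$, and $\mathbb E[\bar y^2]=\mu^2+1/m$. Therefore

$$u_m=\frac{\tau(\tau\mu^2-1)}{2(m+\tau)^2}.$$

The coefficient of $(m+\tau)^{-2}$ ranges over $[-\tau/2,\infty)$ as $\mu$ varies. Gaps add over coordinates, and a value of $\tau$ may be repeated. So the sequences $(u_m)$ of Gaussian problems form exactly the linear span $\mathcal U$ of the sequences $((m+\tau)^{-2})_{m\ge1}$, $\tau>0$.

By (3), $c_m=m(u_m-u_{m+1})=O(m^{-2})$. Thus $\sum_ma_mc_m$ and $u_n$ are linear functionals on $\mathcal U$, and the second is nonzero. If one linear functional is positive wherever another nonzero one is positive, then it vanishes on the kernel of the other and is a positive multiple of it. Either hypothesis therefore gives $\sum_ma_mc_m=\kappa u_n$ on $\mathcal U$, for some $\kappa\ge0$.

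Put $e_0=0$ and $e_m=ma_m-\kappa\mathbb 1\{m\ge n\}$. Since $u_n=\sum_{m\ge n}(u_m-u_{m+1})$,

$$\sum_{m\ge1}e_m\big[(m+\tau)^{-2}-(m+1+\tau)^{-2}\big]=0\qquad\text{for all }\tau>0.$$

As $e_m=O(m)$, this series converges locally uniformly on $\mathbb C\setminus\{-1,-2,\dots\}$. It vanishes there by the identity theorem. Its Laurent coefficient of $(\tau+m)^{-2}$ at $\tau=-m$ is $e_m-e_{m-1}$, so every $e_m$ is zero. Finally, $\kappa>0$ because $(a_m)$ is nonzero. ∎

## Appendix C. Proofs for Section 5

*Proof of Corollary 10.* The loss is continuous and the inputs lie in a compact set, so $L$ is finite and continuous. A prior of full support therefore has $L^*=\inf_\theta L(\theta)$.

(a) Multiply the last layer of the separating network by a factor tending to infinity. Almost surely, the loss tends to zero and is at most the logarithm of the number of classes. Dominated convergence gives $L^*=0$, so Assumption 2 holds.

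The softmax loss is strictly positive, so $g_n(t)>0$ for all $n$ and $t$. By (6), $\sum_{m\ge n}c_m/m>0$ for every $n$, and infinitely many $c_m$ must be positive. The claim about $\Gamma_N$ follows from (5).

(b) Fix $D$ and let $H=n\hat L(D,\cdot)$. Both $e^{-H}$ and $He^{-H}$ are bounded and continuous. As $\sigma\to0$,

$$G_n(1)=\frac{\mathbb E_\pi[He^{-H}]}{n\,\mathbb E_\pi[e^{-H}]}\longrightarrow\hat L(D,0).$$

Fatou's lemma gives $\liminf_{\sigma\to0}g_n(1)\ge L(0)>\inf_\theta L(\theta)=L^*$. So $u_n>0$ for all small $\sigma$, and (5) gives some $m\ge n$ with $c_m>0$. ∎
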